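\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[utf8]{inputenc}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The oracle rate under unmeasured confounding in a Gaussian--logistic model,\\ and the price of discarding instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outcome-adaptive selection imitates an oracle that keeps confounders and outcome predictors and discards instruments. This presumes that every confounder has been recorded. We determine what can be achieved when some have not, in the following model. The covariates are Gaussian with arbitrary covariance. Treatment is logistic, with an additive sub-Gaussian confounder independent of the covariates. The outcomes satisfy a moment condition, and their regressions are polynomials in the covariates of known maximal degree, with coefficients that depend arbitrarily on the confounder. If the $p$ treatment coefficients have $\ell_1$ norm at most $s$ and $s^2\log(2p)=o(n)$, the minimax rate for the average treatment effect is $n^{-R^2/(1+R^2)+o(1)}$. For a normal confounder, $R^2$ is the share of the variance of the treatment logit that the covariates explain. An elastic net followed by deconvolution weighting attains this rate without an instrument and without knowing $R^2$. In a submodel with linear outcomes and a normal confounder, we find the exact exponent for an oracle that uses only a subset of the covariates. It is strictly smaller whenever the subset loses a fixed share of the explained variance. If both $p$ and $s^2$ exceed $n^{1+\eta}$ for some $\eta>0$, no estimator is uniformly consistent.
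\end{abstract}

\section{Introduction}

Consider a treatment $A\in\{0,1\}$, potential outcomes $Y(0),Y(1)$, the observed outcome $Y=Y(A)$ and baseline covariates $X\in\mathbb R^p$. The target is the average treatment effect (ATE) $\tau=E\{Y(1)-Y(0)\}$. Write $\mathcal C$, $\mathcal P$ and $\mathcal I$ for the indices of the confounders, the pure outcome predictors and the instruments. With the logistic loss $\ell_n(a)=\sum_{i=1}^n\{-A_ia^TX_i+\log(1+e^{a^TX_i})\}$, the generalized outcome-adaptive lasso (GOAL) of Bald\'e et al.\ (2023) minimizes
\begin{equation}\label{goal}
\ell_n(a)+\lambda_1\sum_{j=1}^p\hat w_j|a_j|+\lambda_2\sum_{j=1}^pa_j^2 .
\end{equation}
As in Shortreed and Ertefaie (2017), the weights $\hat w_j$ come from an outcome regression and aim to keep exactly $\mathcal A=\mathcal C\cup\mathcal P$. The ridge term addresses collinearity. Bald\'e (2023) studies the oracle property of GOAL as a route to optimal large-sample performance, and tests the method on many correlated Gaussian covariates with a logistic treatment and a linear outcome.

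This programme requires all confounders to be among the candidates. We ask how well the ATE can be estimated in the same kind of design when some are missing, and which covariates should then be kept. Let $U$ be the contribution of the unrecorded variables to the logit:
\begin{equation}\label{ps}
P\{A=1\mid X,U,Y(0),Y(1)\}=\expit(\alpha^TX+U),\qquad \expit(x)=1/(1+e^{-x}).
\end{equation}
We assume that $X$ is Gaussian, that $U$ is independent of $X$ and sub-Gaussian with variance proxy $\kappa^2$, and that $E\{Y(j)\mid X,U\}$ is a polynomial in $X$ of known maximal degree. The law of $U$ and its effect on the outcomes are otherwise unknown, apart from a moment condition. With $\sigma^2=\Var(\alpha^TX)$, put
\[
R^2=\frac{\sigma^2}{\sigma^2+\kappa^2},\qquad \rho=\frac{R^2}{1+R^2}.
\]
We prove three results in this model.

First, the ATE can be estimated at the rate $n^{-\rho+o(1)}$ when $\|\alpha\|_1^2\log(2p)=o(n)$ (Theorem~\ref{upper}). The estimator starts from \eqref{goal} with all weights equal to one. It needs no instrument, no sparsity of the outcome model, no eigenvalue condition and no knowledge of $\kappa$. A bounded confounder of any fixed strength has $\kappa=0$, and the rate is then $n^{-1/2+o(1)}$.

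Second, the exponent $\rho$ cannot be improved, even by an oracle that knows $\alpha$, the laws of $X$ and $U$, and the effect of $X$ on the outcome (Theorem~\ref{oracle}). For linear outcomes and normal $U$, the same theorem gives the exact exponent of an oracle restricted to a subset of the covariates. Discarding instruments that carry a fixed share of $\sigma^2$ costs a power of $n$, whereas $\mathcal C\cup\mathcal I$ always preserves the exponent.

Third, the condition on $\alpha$ has the right power of $n$. If $p$ and the bound on $\|\alpha\|_1^2$ both exceed $n^{1+\eta}$, uniform consistency is impossible (Theorem~\ref{barrier}).

Model \eqref{ps} is familiar from sensitivity analysis, where the law and effects of $U$ are specified by the analyst (Rosenbaum and Rubin, 1983; Imbens, 2003). With a valid binary instrument, Tchetgen Tchetgen (2024) uses a version of it to identify an effect in a subpopulation. Adjusting for instruments can amplify the bias due to $U$ (Pearl, 2010; Ding et al., 2017). That finding compares two inconsistent adjustment estimators, while we compare the best possible ones.

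The closest earlier work concerns sample selection. Heckman (1979) assumes jointly normal errors. Without a parametric error law, the usual approach is identification at infinity, which uses subjects who are almost certain to be treated (Chamberlain, 1986; Andrews and Schafgans, 1998). The resulting rates depend on the tails of the index and of the selection error (Khan and Tamer, 2010). Goh (2018) obtains minimax rates in fixed dimension, assuming root-$n$ slope estimators and a regression that is smooth at the top quantile of the index. These results give no polynomial rate here. The largest index in the sample is of order $\sqrt{\log n}$, and logistic noise leaves a fraction $e^{-O(\sqrt{\log n})}$ of such subjects untreated. The exponent $\rho$ is what the bias--variance calculation at infinity would give if the coefficients were known and the logistic noise were absent. We show that neither obstacle changes the exponent, and that no method does better.

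\section{Statistical theory}

Fix $\sigma>0$, $\kappa\ge0$, $B\ge2$ and an integer $d\ge1$. The dimension $p$ and the radius $s$ may depend on $n$. Let $\mathcal M_n$, assumed nonempty, be the class of laws satisfying the following conditions.
\begin{enumerate}[(C.1)]
\item $X\sim N(0,\Sigma)$ with $\max_j\Sigma_{jj}\le1$, $\alpha^T\Sigma\alpha=\sigma^2$ and $\|\alpha\|_1\le s$. The matrix $\Sigma$ is unknown and may be singular.
\item Equation \eqref{ps} holds, $U$ is independent of $X$, and $Ee^{\lambda U}\le\exp(B|\lambda|+\kappa^2\lambda^2/2)$ for all real $\lambda$.
\item For $j=0,1$, $E\{Y(j)\mid X,U\}$ is a polynomial in $X$ of degree at most $d$, whose coefficients are measurable functions of $U$. Moreover $\{E|Y(j)|^m\}^{1/m}\le Bm^B$ for all $m\ge1$.
\end{enumerate}
Unrecorded confounders may be correlated with $X$ if they are jointly Gaussian with it, enter the logit linearly, and the outcome regressions are polynomial in all variables. One takes for $U$ the residual of the logit after regression on $X$.

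We observe $3n$ independent copies of $(X,A,Y)$, divided into three parts of size $n$. Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\varphi_h(z)=\varphi(z/h)/h$, and $N$ is a standard normal variable independent of everything else.

\textbf{The estimator.} On the first part, let $\hat a$ minimize \eqref{goal} with $\hat w_j\equiv1$. This is the elastic net (Zou and Hastie, 2005). On the second part, let $\hat v^2$ be the mean of $(\hat a^TX_i)^2$. On the third part, put $Z_i=\hat a^TX_i/\hat v$. We set $\hat\tau=0$ if $\hat v=0$. Define
\[
L=\log n,\quad h=L^{-1/4},\quad \Lambda=\exp(L^{2/3}),\quad e_t=n^{-1/2}e^{t^2/4},
\]
and the grids $\mathcal T=\{1,\dots,\lfloor\sqrt{2L}\rfloor\}$ and $\mathcal G=\{j/n:1\le j\le nL\}$. For independent variables $W_1,W_2,\ldots$, uniform on $[-1,1]$, let
\[
K_{c,j}(z)=E\,\varphi_h\{z+\mathrm ic(W_1+\dots+W_j)\}.
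\]
This kernel is real and even. Since $|\varphi_h(z+\mathrm iy)|=e^{y^2/(2h^2)}\varphi_h(z)$, Gaussian integration gives
\begin{equation}\label{kernel}
|K_{c,j}(z)|\le e^{j^2c^2/(2h^2)}\varphi_h(z),\qquad
\int e^{\zeta z}K_{c,j}(z)\,dz=e^{h^2\zeta^2/2}\Big(\frac{\sin c\zeta}{c\zeta}\Big)^j\quad(\zeta\in\mathbb C).
\end{equation}
Let $w_{c,t}(z)=\sum_{l=0}^db_lK_{c,d+1}(z-t-l)$, where $b_0,\dots,b_d$ solve
\begin{equation}\label{moments}
\int z^kw_{c,t}(z)\,dz=EN^k,\qquad k=0,\dots,d.
\end{equation}
By \eqref{kernel}, $\int z^kK_{c,d+1}(z-x)\,dz$ is monic of degree $k$ in $x$, with coefficients polynomial in $(c,h)$. The determinant of \eqref{moments} is therefore the Vandermonde determinant of $t,\dots,t+d$, a nonzero constant. So each $b_l$ is a polynomial in $(c,h,t)$. On the third part, compute
\[
\hat D_t(c)=\frac1n\sum_i(1-A_i)\frac{K_{c,1}(Z_i-t)}{\varphi(Z_i)},\qquad
\hat M_t(c)=\frac1n\sum_iA_iY_i\frac{w_{c,t}(Z_i)}{\varphi(Z_i)}.
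\]
For $t\in\mathcal T$, let $\hat c_t$ be the smallest $c\in\mathcal G$ with $\hat D_t(c)\le\Lambda e_t$, or $1/n$ if there is none. Thus $c$ is increased until the apparent fraction of untreated subjects at score $t$ falls to the noise level. Let $J_t$ be the closed interval with centre $\hat M_t(\hat c_t)$ and radius $\Lambda^2e_t$. Take the smallest $t\in\mathcal T$ for which $\bigcap_{t'\ge t}J_{t'}$ is nonempty, and let $\hat\mu_1$ be the midpoint of this intersection. Compute $\hat\mu_0$ in the same way from $(-Z_i,1-A_i,Y_i)$, and set $\hat\tau=\hat\mu_1-\hat\mu_0$.

\begin{thm}\label{upper}
Assume (C.1)--(C.3), and let $\varepsilon>0$.
\begin{enumerate}
\item Rate for a given score: fix $r\in(0,1]$, and replace $\hat a$ by a nonrandom vector $a$ with $\corr(a^TX,\alpha^TX)\ge r$. Then, uniformly over $\mathcal M_n$ and such $a$,
\[
P\big\{|\hat\tau-\tau|>n^{-r^2R^2/(1+r^2R^2)+\varepsilon}\big\}\to0 .
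\]
\item Oracle rate: suppose also that

\textup{(C.4)} \quad $\lambda_1/\sqrt{n\log(2p)}\to\infty$, \quad $\lambda_1s/n\to0$, \quad $\lambda_2\ge0$ \quad and \quad $\lambda_2s^2/n\to0$.

Then $\sup_{P\in\mathcal M_n}P(|\hat\tau-\tau|>n^{-\rho+\varepsilon})\to0$.
\end{enumerate}
\end{thm}

Tuning parameters satisfying (C.4) exist whenever $s^2\log(2p)=o(n)$. The first conclusion places no condition on $p$ or $s$: one specified covariate with a fixed positive correlation with the index already gives a polynomial rate.

\textbf{Proof of Theorem~\ref{upper}.}
Several ingredients are classical. The function $K_{c,1}$ is a deconvolution kernel in the sense of Stefanski and Carroll (1990), and the inversion of the logistic convolution by imaginary shifts is found in Hirschman and Widder (1955). The law in Step 3 is the bridge distribution of Wang and Louis (2003); for deconvolution with an unknown noise scale, see Matias (2002). The choice of $t$ follows Lepski (1990). Step 6 combines the observation of Li and Duan (1989) on misspecified links with a convexity argument as in van de Geer (2008).

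We begin with the first conclusion. Fix $0<\gamma_0<\sigma r$ and $\kappa_0^2>\kappa^2+\sigma^2(1-r^2)$, and put $\vartheta=\gamma_0^2/\kappa_0^2$. These choices can bring $\vartheta/(1+2\vartheta)$ arbitrarily close to $r^2R^2/(1+r^2R^2)$. The two arms are symmetric, so it suffices to prove that, with probability tending to one uniformly,
\begin{equation}\label{aim}
|\hat\mu_1-EY(1)|\le n^{-\vartheta/(1+2\vartheta)+o(1)}.
\end{equation}
Constants $C$ depend only on $\sigma,\gamma_0,\kappa_0,B,d$. We write $x\preceq y$ if $x\le e^{C\sqrt L}y$ for all large $n$. Every such factor is eventually smaller than $\Lambda$. Note that $h^{-2}$, $t$ and $h^2t^2$ are all $O(\sqrt L)$.

\emph{Step 1: reduction to one covariate.}
Condition on the second part of the sample. Then $Z=a^TX/\hat v\sim N(0,\omega^2)$. Since $n/\omega^2$ has a $\chi^2_n$ law, we may assume $|\omega-1|\le L/\sqrt n$. Let $X_\perp=X-E(X\mid Z)$, so that $(X_\perp,U)$ is independent of $Z$. We have
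\[
\alpha^TX+U=\gamma Z+V,\qquad \gamma=\sigma\corr(Z,\alpha^TX)/\omega\in[\gamma_0,2\sigma],\qquad V=U+\alpha^TX_\perp .
\]
The part of the index missed by the score has become part of the unmeasured confounder. It is centred normal, independent of $U$, with variance at most $\sigma^2(1-r^2)$. Hence
\begin{equation}\label{mgf}
Ee^{\lambda V/\gamma}\le\exp\{C|\lambda|+\lambda^2/(2\vartheta)\}.
\end{equation}
By (C.3), $E\{Y(1)\mid X,U\}=\sum_{k=0}^d\xi_kZ^k$, where the $\xi_k$ are functions of $(X_\perp,U)$. Norms on the polynomials of degree at most $d$ in one variable are equivalent. Thus $|\xi_k|\le CE\{|Y(1)|\mid X_\perp,U\}$ and $(E|\xi_k|^m)^{1/m}\le Cm^B$. With $\bar m(z)=\sum_kz^kE\xi_k$, we obtain $EY(1)=E\bar m(Z)$ and
\begin{equation}\label{reg}
m(z):=E(AY\mid Z=z)=\bar m(z)-\sum_{k=0}^dE\,\frac{\xi_kz^k}{1+e^{\gamma z+V}},\qquad |m(z)|\le C(1+|z|)^d .
\end{equation}

\emph{Step 2: sampling error.}
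Put $c_*=\pi/\gamma$ and
\[
D_t(c)=\int K_{c,1}(z-t)P(A=0\mid Z=z)\,dz,\qquad M_t(c)=\int w_{c,t}(z)m(z)\,dz .
\]
We claim that, with probability tending to one,
\begin{equation}\label{noise}
|\hat D_t(c)-D_t(c)|+|\hat M_t(c)-M_t(c)|\preceq e_t\quad\text{for all }t\in\mathcal T\text{ and all }c\in\mathcal G\text{ with }c<c_*.
\end{equation}
For $0<c\le c_*$, \eqref{kernel} and differentiation of the kernel give
\begin{equation}\label{envelope}
|K_{c,1}(z-t)|+|w_{c,t}(z)|+\frac{|\partial_cw_{c,t}(z)|}{1+|z|}\preceq\sum_{l=0}^d\varphi_h(z-t-l).
\end{equation}
Also $|\varphi_\omega(z)/\varphi(z)-1|\le C|\omega-1|(1+z^2)e^{C|\omega-1|z^2}$. Integrating this against \eqref{envelope} shows that the means of $\hat D_t(c)$ and $\hat M_t(c)$ differ from $D_t(c)$ and $M_t(c)$ by $\preceq n^{-1/2}$.

Let $\Omega$ be either $K_{c,1}(Z-t)/\varphi(Z)$ or $w_{c,t}(Z)/\varphi(Z)$. The same integration gives $E|\Omega|\preceq1$. Since
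\[
\sup_z\varphi_h(z-x)/\varphi(z)=h^{-1}\exp[x^2/\{2(1-h^2)\}],
\]
we have $|\Omega|\preceq e^{t^2/2}\le n$, and so $E\Omega^2\preceq e^{t^2/2}$. By (C.3) with $m=10L$, the probability that $|Y|$ exceeds $2eB(10L)^B$ is at most $n^{-10}$. Truncation at this level changes no observation with probability tending to one, and changes the mean of $\hat M_t(c)$ by $\preceq n^{-4}$. Bernstein's inequality then bounds each deviation by $\preceq e_t+e_t^2\le2e_t$, except with probability $n^{-3}$. A union bound over the $O(n\sqrt L)$ pairs $(c,t)$ proves \eqref{noise}. We work on this event in Steps 3--5.

\emph{Step 3: the unknown slope.}
Call $t\in\mathcal T$ \emph{admissible} if $e^{-\vartheta t^2/2}\le e_t$, that is, if $t\ge t_0:=\lceil\{2L/(1+2\vartheta)\}^{1/2}\rceil$. For large $n$ we have $t_0\in\mathcal T$ and $e_{t_0}\preceq n^{-\vartheta/(1+2\vartheta)}$.

Let $0<c<c_*$. The function $\zeta\mapsto\expit(\gamma\zeta)$ is analytic and bounded on $|\operatorname{Im}\zeta|\le c$. Its average $F_c(x)=E\expit\{\gamma(x+\mathrm icW_1)\}$ has limits $0$ and $1$ at $-\infty$ and $\infty$, and
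\begin{equation}\label{bridge}
F_c'(x)=\frac{\operatorname{Im}\expit\{\gamma(x+\mathrm ic)\}}{c}=\frac{\sin\gamma c}{2c\,(\cosh\gamma x+\cos\gamma c)}>0 .
\end{equation}
Thus $F_c$ is the distribution function of a variable $\Gamma_c$, which we take independent of $(N,V)$. Shifting the contour moves the imaginary shift from the kernel to the link and gives
\[
D_t(c)=P(\Gamma_c>t+hN+V/\gamma).
\]
The factor $(\sin\gamma c)/c$ lies between two positive constant multiples of $c_*-c$. By \eqref{mgf}, $P(hN+V/\gamma\le C)\ge1/2$ for a suitable $C$. Therefore \eqref{bridge} yields $D_t(c)\ge C^{-1}(c_*-c)e^{-\gamma t}$, and so
\begin{equation}\label{identify}
c_*-c\preceq D_t(c).
\end{equation}
Let $c^\circ$ be the largest grid point strictly below $c_*$. By \eqref{bridge}, $P(\Gamma_{c^\circ}>1)\le C/n$. For admissible $t$, Chernoff's bound with $\lambda=\vartheta t$ and \eqref{mgf} give
\[
D_t(c^\circ)\le C/n+Ee^{\lambda(1-t-hN-V/\gamma)}\preceq n^{-1}+e^{-\vartheta t^2/2}\preceq e_t .
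\]
By \eqref{noise}, $\hat D_t(c^\circ)\le\Lambda e_t$, so $\hat c_t\le c^\circ$. We may therefore apply \eqref{noise} and \eqref{identify} at $\hat c_t$. For all admissible $t$,
\begin{equation}\label{slope}
0<c_*-\hat c_t\preceq\Lambda e_t .
\end{equation}

\emph{Step 4: removal of the logistic tail.}
For $k\le d$, put $T_k(x)=\int K_{c_*,d+1}(z-x)z^k(1+e^{\gamma z})^{-1}dz$. When $0<\operatorname{Re}\zeta<\gamma$, Euler's integral gives $\int e^{\zeta z}(1+e^{\gamma z})^{-1}dz=c_*/\sin c_*\zeta$. Together with \eqref{kernel}, this shows that
\begin{equation}\label{laplace}
\int e^{\zeta x}T_k(x)\,dx=e^{h^2\zeta^2/2}\Big(\frac{\sin c_*\zeta}{c_*\zeta}\Big)^{d+1}\frac{d^k}{d\zeta^k}\frac{c_*}{\sin c_*\zeta}
=e^{h^2\zeta^2/2}\,\frac{Q_k(\zeta)}{\zeta^{d+1}} .
\end{equation}
The $k$th derivative of $1/\sin$ is a trigonometric polynomial of degree at most $k$ divided by $\sin^{k+1}$. Hence $Q_k$ is a trigonometric polynomial in $c_*\zeta$ of degree at most $d$, and $|Q_k(\zeta)|\le Ce^{dc_*|\operatorname{Im}\zeta|}$. All poles in the right half-plane have cancelled, and the transform has Gaussian decay along vertical lines. We invert it and move the line of integration to $\operatorname{Re}\zeta=\lambda\ge1$. For every real $x$,
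\[
|T_k(x)|\le Ce^{-\lambda x+h^2\lambda^2/2}\int e^{-h^2y^2/2+dc_*|y|}dy\le Ch^{-1}e^{d^2c_*^2/(2h^2)+h^2\lambda^2/2}\,e^{-\lambda x}.
\]
For admissible $t$ and large $n$ we may take $\lambda=\vartheta t$, which gives $|T_k(x)|\preceq e^{-\lambda x}$.

Now integrate \eqref{reg} against $w_{c_*,t}$. By \eqref{moments}, the first term contributes $E\bar m(N)=EY(1)+O(L/\sqrt n)$. For the other terms,
\[
\int K_{c_*,d+1}(z-t-l)\frac{z^k}{1+e^{\gamma z+V}}\,dz=\sum_{j=0}^k\binom kj(-V/\gamma)^{k-j}\,T_j(t+l+V/\gamma).
\]
Let $\Xi=(1+|V|)^d\sum_k|\xi_k|$. Step 1 gives $(E\Xi^L)^{1/L}\le L^C$. By H\"older's inequality with exponents $L$ and $L/(L-1)$, and by \eqref{mgf},
\begin{equation}\label{bias}
|M_t(c_*)-EY(1)|\preceq n^{-1/2}+e^{-\lambda t}E(\Xi e^{-\lambda V/\gamma})\preceq n^{-1/2}+e^{-\vartheta t^2/2}\preceq e_t .
\end{equation}

\emph{Step 5: the choice of $t$.}
By \eqref{reg} and \eqref{envelope}, $|M_t(c)-M_t(c_*)|\preceq c_*-c$. Combining this with \eqref{noise}, \eqref{slope} and \eqref{bias} gives $|\hat M_t(\hat c_t)-EY(1)|\preceq\Lambda e_t$ for all $t\ge t_0$. So $EY(1)\in\bigcap_{t\ge t_0}J_t$, and the intersection that defines $\hat\mu_1$ is contained in $J_{t_0}$. Thus $|\hat\mu_1-EY(1)|\le2\Lambda^2e_{t_0}$, which proves \eqref{aim}.

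\emph{Step 6: the elastic net.}
The vector $\hat a$ is independent of the other two parts of the sample. The second conclusion therefore follows from the first, with $r$ close to one, once we show that $\corr(\hat a^TX,\alpha^TX\mid\hat a)\to1$ in probability, uniformly over $\mathcal M_n$.

For a vector $a$, write $x_a^2=a^T\Sigma a$ and $r_a=\corr(a^TX,\alpha^TX)$, with $r_a=0$ if $x_a=0$. By normality,
\[
\mathcal L(a):=E\ell_n(a)/n=g(x_a)-b\,x_ar_a,\qquad g(x)=E\log(1+e^{xN}),\quad b=E\{N\expit(\sigma N+U)\}.
\]
On $[0,\infty)$, $g'$ increases strictly from $0$ to $(2\pi)^{-1/2}$. The continuous function $u\mapsto E\{N\expit(\sigma N+u)\}$ lies strictly between these limits. The laws allowed by (C.2) are tight, so $b$ stays in a compact subinterval. Hence $g(x)-bx$ has a unique minimizer $x_*$, which stays in a compact subset of $(0,\infty)$. For $a_*=x_*\alpha/\sigma$,
\begin{equation}\label{excess}
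\mathcal L(a)-\mathcal L(a_*)=\{g(x_a)-bx_a-g(x_*)+bx_*\}+b\,x_a(1-r_a).
\end{equation}
Both terms are nonnegative. If their sum tends to zero, strict convexity gives $x_a-x_*\to0$, and then $r_a\to1$.

Put $\delta_n=\{(\lambda_1s+\lambda_2s^2)/n\}^{1/2}\to0$ and $s'=n\delta_n/\lambda_1$. Then $\|a_*\|_1=o(s')$, and the penalty at $a_*$ is $o(n\delta_n)$. The loss is $1$-Lipschitz in $a^TX$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs $\epsilon_i$,
\[
E\sup_{\|a\|_1\le s'}|\ell_n(a)/n-\mathcal L(a)|\le4s'E\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|_\infty\le4s'\sqrt{2\log(2p)/n}=o(\delta_n).
\]
Uniformly on $\|a\|_1\le s'$, the criterion \eqref{goal} divided by $n$ thus exceeds its value at $a_*$ by at least
\[
\mathcal L(a)-\mathcal L(a_*)+\delta_n\|a\|_1/s'-o_P(\delta_n).
\]
With probability tending to one, this is positive on $\|a\|_1=s'$. Convexity then gives $\|\hat a\|_1<s'$, and the same bound gives $\mathcal L(\hat a)-\mathcal L(a_*)=o_P(1)$. Equation \eqref{excess} finishes the proof. \qed

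\textbf{The oracle and its choice of covariates.}
Let $\kappa>0$. For each $n$, take any $(\Sigma,\alpha)$ satisfying (C.1), a set $S\subseteq\{1,\dots,p\}$, and a vector $\beta$ supported on $S$ with $\beta^T\Sigma\beta\le1$. Let $\mathcal O_n\subseteq\mathcal M_n$ consist of the laws satisfying \eqref{ps} with these parameters and
\[
U\sim N(0,\kappa^2),\qquad Y(j)=\beta^TX+\xi_j,\qquad |\xi_j|\le1,\qquad (U,\xi_0,\xi_1)\text{ independent of }X .
\]
Only the conditional law of $(\xi_0,\xi_1)$ given $U$ is unknown. An \emph{$S$-oracle} is an estimator that uses the observations of $(X_S,A,Y)$ and the true values of $\Sigma,\alpha,\beta,\kappa$. The support of $\beta$ is the outcome-adaptive target $\mathcal A$. Put
\[
T=E(\alpha^TX\mid X_S),\qquad \sigma_S^2=\Var T,\qquad \nu^2=\sigma^2-\sigma_S^2 .
\]
For $\nu,v_1,v_2>0$, define
\begin{equation}\label{theta}
q_j=\frac{\nu^2}{\nu^2+v_j},\qquad x_j=\artanh\frac{q_j}{\sqrt{q_1+q_2-q_1q_2}},\qquad \theta(\nu,v_1,v_2)=\frac{x_1}{x_1+x_2}.
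\end{equation}
The function $\theta$ extends continuously to $\nu=0$, with $\theta(0,v_1,v_2)=v_2/(v_1+v_2)$. Exchanging $v_1$ and $v_2$ replaces $\theta$ by $1-\theta$.

\begin{thm}\label{oracle}
Let $\kappa>0$, and suppose that $\sigma_S>0$ does not depend on $n$. Put $\rho_S=\theta(\nu,\kappa^2,2\sigma_S^2)/2$. For every $\varepsilon>0$, the following statements hold.
\begin{enumerate}
\item Lower bound: every $S$-oracle $\tilde\tau$ satisfies $\liminf_n\sup_{P\in\mathcal O_n}P(|\tilde\tau-\tau|\ge n^{-\rho_S-\varepsilon})\ge1/2$.
\item Attainment: some $S$-oracle satisfies $\sup_{P\in\mathcal O_n}P(|\tilde\tau-\tau|>n^{-\rho_S+\varepsilon})\to0$.
\item Price of selection: $\rho_S=\rho$ if $\nu=0$, and $\rho_S<\rho$ if $\nu>0$.
\end{enumerate}
\end{thm}

Taking $S=\{1,\dots,p\}$ and using Theorem~\ref{upper}, we see that the minimax rate over $\mathcal M_n$ is $n^{-\rho+o(1)}$ whenever $s^2\log(2p)=o(n)$. For $\kappa=0$, the lower bound is the usual $n^{-1/2}$ for a mean.

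If $S$ contains the support $\mathcal C\cup\mathcal I$ of $\alpha$, the exponent $\rho$ is attained from $X_S$ without oracle knowledge. Indeed, Gaussian conditional expectation does not raise the degree of a polynomial, so (C.1)--(C.3) hold for $X_S$. On the other hand, whenever $\nu>0$, the estimator $\hat\tau$ beats every $S$-oracle by a power of $n$ in the worst case. For $S=\mathcal A$, the condition $\nu>0$ says that the instruments contribute something to the index that $X_{\mathcal A}$ cannot predict.

Both bounds in Theorem~\ref{oracle} come from the following lemma.

\begin{lem}\label{approx}
Fix $\nu\ge0$ and $v_1,v_2,\varepsilon>0$. Put $\theta=\theta(\nu,v_1,v_2)$ and $H(y)=E\expit(y+\nu N)$. For all large $n$, there is a real function $f$ with $\int f=1$ such that, for all real $u$ and $t$,
\[
|f(u)|\le n^{\theta/2+\varepsilon}e^{-u^2/(2v_1)-|u|},\qquad
\Big|\int f(u)H(t+u)\,du\Big|\le n^{-(1-\theta)/2+\varepsilon}e^{t^2/(2v_2)-|t|}.
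\]
\end{lem}

\textbf{Proof of Lemma~\ref{approx}.}
We truncate a singular value expansion. The exponent is a ratio of two exponential decay rates, as for linear functionals in other severely ill-posed problems (Butucea and Comte, 2009).

Choose a small fixed $h_0>0$, and put $\nu'=(\nu^2+h_0^2)^{1/2}$, $v_1'=v_1-2h_0^2>0$ and $v_2'=v_2+h_0^2$. Let $q_j,x_j$ be given by \eqref{theta} at these values, and put $\chi=x_1+x_2$. We take $h_0$ so small that $|x_1/\chi-\theta|<\varepsilon$. In this proof, constants may depend on $h_0$. The addition formula for $\tanh$ gives $\tanh^2\chi=q_1+q_2-q_1q_2$, or equivalently $\cosh^2\chi=(1+\nu'^2/v_1')(1+\nu'^2/v_2')$. Define
\[
\omega_j=(1/v_j'+1/\nu'^2)\tanh\chi=(\coth x_j)/v_j' .
\]
Then $\sqrt{\omega_1\omega_2}/\sinh\chi=1/\nu'^2$.

Let $\psi_0,\psi_1,\ldots$ be the orthonormal Hermite functions, with $\psi_0(z)\propto e^{-z^2/2}$. They satisfy $|\psi_j|\le1$ (Indritz, 1961). The functions $z\psi_j(z)$ and $\psi_j'(z)$ equal $\sqrt{j/2}\,\psi_{j-1}(z)\pm\sqrt{(j+1)/2}\,\psi_{j+1}(z)$. Mehler's formula states that $\sum_je^{-j\chi}\psi_j(y)\psi_j(z)$ is a positive constant times $\exp\{-\tfrac12(y^2+z^2)\coth\chi+yz/\sinh\chi\}$. At $y=\sqrt{\omega_2}\,t$ and $z=\sqrt{\omega_1}\,u$, this is proportional to $e^{-t^2/(2v_2')}\varphi_{\nu'}(t-u)e^{-u^2/(2v_1')}$. Hence $r_j(u)=e^{-u^2/(2v_1')}\psi_j(\sqrt{\omega_1}\,u)$ satisfies, for some $C_0>0$,
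\begin{equation}\label{svd}
e^{-t^2/(2v_2')}(r_j*\varphi_{\nu'})(t)=C_0e^{-j\chi}\psi_j(\sqrt{\omega_2}\,t).
\end{equation}

Let $f_0$ be the $N(0,v_1')$ density, and put $y_0=(v_1'+\nu'^2)^{-1/2}$. Then
\[
F(t):=\int f_0(u)\Phi\Big(\frac{t+u}{\nu'}\Big)du=\Phi(y_0t)=\frac12+\int_0^{y_0}t\varphi(yt)\,dy .
\]
Expand $e^{-t^2/(2v_2')}F(t)=\sum_jc_j\psi_j(\sqrt{\omega_2}\,t)$. In the variable $z=\sqrt{\omega_2}\,t$, the left side is a mixture of finite total mass of the functions $e^{-gz^2/2}$ and $ze^{-gz^2/2}$, where
\[
g=(1/v_2'+y^2)/\omega_2\in[\tanh x_2,\coth\chi]\subseteq[\tanh x_2,\coth x_2].
\]
For such $g$, $|1-g|/(1+g)\le e^{-2x_2}$. The generating function of the Hermite polynomials gives
\[
\int e^{-gz^2/2}\psi_{2m}(z)\,dz=\pi^{1/4}\sqrt{\frac2{1+g}}\;\frac{\sqrt{(2m)!}}{2^mm!}\Big(\frac{1-g}{1+g}\Big)^m ,
\]
which is at most $2e^{-2mx_2}$ in absolute value. The odd coefficients of $e^{-gz^2/2}$ vanish. With the recurrence for $z\psi_j$, this proves $|c_j|\le C(j+1)e^{-jx_2}$. In particular, the expansion converges uniformly.

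Take $k=\lceil L/(2\chi)\rceil$, and put $r=C_0^{-1}\sum_{j\le k}c_je^{j\chi}r_j$ and $f_1(u)=f_0(u)-r'(-u)$. Then $\int f_1=1$, and the recurrences give $|f_1(u)|\le Ck^2e^{kx_1}e^{-u^2/(2v_1')}$. Integration by parts and \eqref{svd} give
\[
\Big|\int f_1(u)\Phi\Big(\frac{t+u}{\nu'}\Big)du\Big|=|F(t)-(r*\varphi_{\nu'})(t)|\le e^{t^2/(2v_2')}\sum_{j>k}|c_j|\le Cke^{-kx_2}e^{t^2/(2v_2')}.
\]

Finally, let $K$ be the kernel $K_{\pi,1}$ with bandwidth $h_0$ in place of $h$, and put $f=f_1*K$. The computation \eqref{laplace}, for $\gamma=1$ and degree zero, gives the transform $e^{h_0^2\zeta^2/2}/\zeta$ of $\Phi(-x/h_0)$. Thus $\int K(z-x)\expit(z)\,dz=\Phi(x/h_0)$, and so
\[
\int f=1,\qquad \int f(u)H(t+u)\,du=\int f_1(u)\Phi\Big(\frac{t+u}{\nu'}\Big)du .
\]
By \eqref{kernel}, $|f(u)|\le Ck^2e^{kx_1}\exp[-u^2/\{2(v_1-h_0^2)\}]$. Since $v_1-h_0^2<v_1$ and $v_2'>v_2$, the factors $e^{-|u|}$ and $e^{-|t|}$ in the statement cost only constants. The choices of $k$ and $h_0$ give the stated powers of $n$. \qed

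\textbf{Proof of Theorem~\ref{oracle}.}
Since $\varepsilon$ is arbitrary, it suffices to prove the bounds with a fixed multiple of $\varepsilon$. Write $\theta=2\rho_S$. Given $X_S$, the index $\alpha^TX$ has the law of $T+\nu N$. The oracle can subtract $\beta^TX$ from $Y$, so we may take $\beta=0$.

For the lower bound we use Le Cam's two-point method. Apply Lemma~\ref{approx} with $(v_1,v_2)=(\kappa^2,2\sigma_S^2)$, and put $\delta=n^{-\theta/2-2\varepsilon}$ and $g=\delta f/\varphi_\kappa$. Then $|g|\le1$ for large $n$. Let $\xi_0=0$ and $\xi_1\in\{-1,1\}$, with $E(\xi_1\mid U)=jg(U)$ under the law $P_j$, $j=0,1$. The ATE under $P_j$ is $j\delta$. Both laws give $(X_S,A)$ the same distribution, and
\[
P_j(A=1,Y=\pm1\mid X_S)=\{\Pi(T)\pm jG(T)\}/2,
\]
where $\Pi(t)=EH(t+U)$ and $G(t)=\delta\int f(u)H(t+u)\,du$. As $U+\nu N$ is symmetric, $\Pi(t)\ge\expit(t)/2\ge e^{-|t|}/4$. The $\chi^2$ divergence for one observation is therefore
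\[
E\frac{G(T)^2}{\Pi(T)}\le4n^{-1-2\varepsilon}Ee^{T^2/(2\sigma_S^2)-|T|}\le Cn^{-1-2\varepsilon}.
\]
So the total variation distance between the laws of the two samples tends to zero. Any $S$-oracle then has error at least $\delta/2$ with probability at least $1/2-o(1)$ under one of them.

For attainment, apply Lemma~\ref{approx} with $(v_1,v_2)=(2\sigma_S^2,\kappa^2)$, which replaces $\theta$ by $1-\theta$. Since $H(-y)=1-H(y)$,
\[
\Big|1-\int f(-t)H(t+u)\,dt\Big|\le n^{-\theta/2+\varepsilon}e^{u^2/(2\kappa^2)-|u|},\qquad \int\frac{f^2}{\varphi_{\sigma_S}}\le Cn^{1-\theta+2\varepsilon}.
\]
The sample mean of $AYf(-T)/\varphi_{\sigma_S}(T)$ has expectation $E\{\xi_1\int f(-t)H(t+U)\,dt\}$. Its bias for $E\xi_1$ and its standard deviation are thus both $O(n^{-\theta/2+\varepsilon})$. The sample mean of $(1-A)Yf(T)/\varphi_{\sigma_S}(T)$ estimates $E\xi_0$ in the same way. Chebyshev's inequality gives the second statement.

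If $\nu=0$, then $\rho_S=\sigma^2/(\kappa^2+2\sigma^2)=\rho$. If $\nu>0$, then \eqref{theta} gives $\sinh x_1=q_1/\sqrt{(1-q_1)(q_1+q_2)}$, and hence
\[
\frac{2\rho_S}{1-2\rho_S}=\frac{x_1}{x_2}\le\frac{\sinh x_1}{\tanh x_2}\le\frac{q_1}{q_2(1-q_1)}=\frac{\nu^2+2\sigma_S^2}{\kappa^2}<\frac{2\sigma^2}{\kappa^2}=\frac{2\rho}{1-2\rho}.
\]
This proves the third statement. \qed

The lower bound also shows why (C.2) asks for Gaussian tails. It uses only that the density of $U$ is symmetric and bounded below by a multiple of $\varphi_\kappa$. A Laplace density has this property for every $\kappa$, so a Laplace confounder rules out every polynomial rate.

\textbf{The limit in high dimension.}
The last result shows that a condition on the size of $\alpha$ is needed even for consistency.

\begin{thm}\label{barrier}
Suppose that $\min(p,s^2)\ge n^{1+\eta}$ for some fixed $\eta>0$. Then there is $\delta>0$ such that every estimator $\tilde\tau$ satisfies
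\[
\liminf_n\sup_{P\in\mathcal M_n}P(|\tilde\tau-\tau|\ge\delta)\ge1/2 .
\]
This holds even if it is known that $\Sigma=I_p$, that $U$ is uniform on $[-1,1]$, and that $X$ is independent of $(U,Y(0),Y(1))$.
\end{thm}

\textbf{Proof of Theorem~\ref{barrier}.}
We match moments along a hidden direction, a device used by Diakonikolas et al.\ (2017) for computational lower bounds, and then exchange the observations one at a time.

Fix an integer $k_0\ge4/\eta$, and let $\mathrm{He}_k$ be the Hermite polynomials orthonormal for $N$. The functions $u\mapsto E\{\mathrm{He}_k(N)\expit(\sigma N+u)\}$, $0\le k\le k_0$, are real analytic and tend to zero as $u\to-\infty$. So the constant $1$ is not in their span in $L^2[-1,1]$. Let $g$ be the residual of $1$ after projection on this span, multiplied by a positive constant so that $|g|\le1$ on $[-1,1]$. For $U$ uniform on $[-1,1]$, we have $2\delta:=Eg(U)>0$. The function $G(z)=E\{g(U)\expit(\sigma z+U)\}$ has an expansion $\sum_{k>k_0}G_k\mathrm{He}_k(z)$ with $\sum G_k^2\le1$.

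Put $p_1=\min(p,\lfloor s^2/\sigma^2\rfloor)$. Let the first $p_1$ coordinates of $v\in\mathbb R^p$ be independent and uniform on $\{\pm p_1^{-1/2}\}$, and let the others be zero. Then $\alpha=\sigma v$ and $\Sigma=I_p$ satisfy (C.1). Let $Y(0)=0$ and $Y(1)\in\{-1,1\}$, with $E\{Y(1)\mid X,U\}=jg(U)$ under hypothesis $j\in\{0,1\}$. The two ATEs are $0$ and $2\delta$. Given $(v,X)$, the probabilities of $(A,Y)=(1,\pm1)$ under the two hypotheses differ by $\pm G(v^TX)/2$.

Let $\mathbb Q_i$ be the law of the sample when one $v$ is drawn, the first $i$ observations follow hypothesis $1$, and the others follow hypothesis $0$. Let $\mathcal D$ consist of all observations except the $i$th. The law of $(v,\mathcal D)$ is the same for $\mathbb Q_{i-1}$ and $\mathbb Q_i$, and $X_i$ is independent of this pair. Let $v'$ be a conditionally independent copy of $v$ given $\mathcal D$. By the Cauchy--Schwarz inequality,
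\[
\mathrm{TV}(\mathbb Q_{i-1},\mathbb Q_i)^2\le E\big[E\{G(v^TX_i)\mid\mathcal D,X_i\}^2\big]=E\sum_{k>k_0}G_k^2(v^Tv')^k\le E|v^Tv'|^{k_0+1}.
\]
We can generate $v'$ from $\mathcal D$ and an auxiliary random variable. That variable and the covariates in $\mathcal D$ are jointly independent of $v$. Given them, $v'$ has at most $3^{3n}$ possible values, since each pair $(A,Y)$ has three. Hoeffding's inequality and a union bound give
\[
P\big(|v^Tv'|>3\sqrt{n/p_1}\big)\le2\cdot3^{3n}e^{-9n/2}\le2e^{-n}.
\]
Summing over $i$, we obtain $\mathrm{TV}(\mathbb Q_0,\mathbb Q_{3n})\le3n\{Cn^{-\eta(k_0+1)/2}+2e^{-n}\}^{1/2}\to0$. Every estimator therefore has error at least $\delta$ with probability at least $1/2-o(1)$ under one of the two mixtures, and hence under one of their components. \qed

\section{Numerical example}

We evaluate the exponents in equicorrelated designs with the dimensions used by Bald\'e (2023). The values come from the formulas above; no simulation was run.

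Take $p$ standard normal variables with pairwise correlation $r$. Among them are $q$ confounders, $q$ pure outcome predictors and $q$ instruments. The confounders and instruments share one nonzero coefficient in the logit. The exponents do not depend on its value, so we set it to one. The logit has variance $2q(1-r)+4q^2r$. If a set of $m$ variables omits $k$ of the $2q$ terms, the residual variance of the logit given that set is
\[
k(1-r)+\frac{k^2r(1-r)}{1-r+mr}.
\]
Suppose that two confounders are unrecorded. Then $(k,m)=(2,p-2)$ gives $\kappa^2$. Let $S$ consist of the recorded confounders and the outcome predictors, so that $(k,m)=(q+2,2q-2)$ gives $\kappa^2+\nu^2$. Table~\ref{tab} reports worst-case exponents over the outcome models of Section 2, with each design held fixed as $n\to\infty$.

\begin{table}[h]
\centering
\caption{The minimax exponent $\rho$ with all recorded covariates, and the exponent $\rho_S$ of the oracle that keeps only confounders and outcome predictors.}\label{tab}
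\medskip
\begin{tabular}{cccccccc}
\toprule
&&\multicolumn{3}{c}{$r=0$}&\multicolumn{3}{c}{$r=0.5$}\\
\cmidrule(lr){3-5}\cmidrule(lr){6-8}
$p$&$q$&$R^2$&$\rho$&$\rho_S$&$R^2$&$\rho$&$\rho_S$\\
\midrule
35&3&0.667&0.400&0.250&0.950&0.487&0.459\\
51&5&0.800&0.444&0.329&0.981&0.495&0.482\\
75&8&0.875&0.467&0.368&0.992&0.498&0.491\\
\bottomrule
\end{tabular}
\end{table}

In the first design with independent covariates, discarding the instruments slows the rate from $n^{-2/5}$ to $n^{-1/4}$, up to factors $n^{o(1)}$. Collinearity raises both exponents in these designs, because the recorded variables then predict much of the contribution of the missing ones.

\section{Discussion}

Under (C.1)--(C.4), the minimax exponent for the ATE depends on unmeasured confounding only through $R^2$. An estimator that knows neither $R^2$ nor the role of any covariate matches the exponent of a fully informed oracle. Selection should then aim to predict treatment. Pure outcome predictors can be dropped without changing the exponent, while instruments in general cannot. This reverses the outcome-adaptive rule, whose purpose is to reduce variance when all confounders are recorded.

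The results rest on functional form. Gaussian covariates let the error of the first-stage fit be absorbed into the confounder. The logistic link permits exact deconvolution, and the polynomial outcome model takes the place of an exclusion restriction. The weights can be negative and the factors $n^{o(1)}$ are large, so we make no claim about performance at moderate sample sizes. We have not determined these factors, the rate in the window $s^2=n^{1+o(1)}$ not covered by Theorem~\ref{upper}, or the rate for non-Gaussian covariates.

\section*{Data availability}
This article uses no data.

\section*{References}

Andrews, D. W. K., Schafgans, M. M. A., 1998. Semiparametric estimation of the intercept of a sample selection model. Review of Economic Studies 65, 497--517.

Bald\'e, I., 2023. The oracle property of the generalized outcome adaptive lasso. arXiv:2310.00250.

Bald\'e, I., Yang, Y. A., Lefebvre, G., 2023. Reader reaction to ``Outcome-adaptive lasso: Variable selection for causal inference'' by Shortreed and Ertefaie (2017). Biometrics 79, 514--520.

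Butucea, C., Comte, F., 2009. Adaptive estimation of linear functionals in the convolution model and applications. Bernoulli 15, 69--98.

Chamberlain, G., 1986. Asymptotic efficiency in semi-parametric models with censoring. Journal of Econometrics 32, 189--218.

Diakonikolas, I., Kane, D. M., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. Proceedings of FOCS, 73--84.

Ding, P., VanderWeele, T. J., Robins, J. M., 2017. Instrumental variables as bias amplifiers with general outcome and confounding. Biometrika 104, 291--302.

Goh, C., 2018. Rate-optimal estimation of the intercept in a semiparametric sample-selection model. arXiv:1710.01423.

Heckman, J. J., 1979. Sample selection bias as a specification error. Econometrica 47, 153--161.

Hirschman, I. I., Widder, D. V., 1955. The Convolution Transform. Princeton University Press.

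Imbens, G. W., 2003. Sensitivity to exogeneity assumptions in program evaluation. American Economic Review 93(2), 126--132.

Indritz, J., 1961. An inequality for Hermite polynomials. Proceedings of the American Mathematical Society 12, 981--983.

Khan, S., Tamer, E., 2010. Irregular identification, support conditions, and inverse weight estimation. Econometrica 78, 2021--2042.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Lepski, O. V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications 35, 454--466.

Li, K.-C., Duan, N., 1989. Regression analysis under link violation. Annals of Statistics 17, 1009--1052.

Matias, C., 2002. Semiparametric deconvolution with unknown noise variance. ESAIM: Probability and Statistics 6, 271--292.

Pearl, J., 2010. On a class of bias-amplifying variables that endanger effect estimates. Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence.

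Rosenbaum, P. R., Rubin, D. B., 1983. Assessing sensitivity to an unobserved binary covariate in an observational study with binary outcome. Journal of the Royal Statistical Society, Series B 45, 212--218.

Shortreed, S. M., Ertefaie, A., 2017. Outcome-adaptive lasso: Variable selection for causal inference. Biometrics 73, 1111--1122.

Stefanski, L. A., Carroll, R. J., 1990. Deconvoluting kernel density estimators. Statistics 21, 169--184.

Tchetgen Tchetgen, E., 2024. The nudge average treatment effect. arXiv:2410.23590.

van de Geer, S. A., 2008. High-dimensional generalized linear models and the lasso. Annals of Statistics 36, 614--645.

Wang, Z., Louis, T. A., 2003. Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. Biometrika 90, 765--775.

Zou, H., Hastie, T., 2005. Regularization and variable selection via the elastic net. Journal of the Royal Statistical Society, Series B 67, 301--320.

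\end{document}
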